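# A Converse to the Small Ball Method for Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

## Summary

Recovery guarantees in regression and inverse problems rest on a one-sided bound: every function in a class has to keep a fixed share of its $L^2$-norm on the sample. The small ball method gives sufficient conditions for such a bound. This report gives a condition that is both necessary and sufficient, for every function class and every design distribution. No convexity, boundedness, higher moment or small ball assumption is made.

The condition is that the level sets of each function essentially contain sets that can be guessed from a few sample points, so that a union bound applies. It determines the constant in the lower bound up to an arbitrarily small additive error. The price is a factor $\log^4N$ in the sample size, and only a constant factor for uniformly integrable classes.

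It follows that a uniform lower bound on empirical means is always a lower bound on empirical distributions. This yields a contraction principle for one-sided bounds. It also shows that, under an $L^4$–$L^2$ norm equivalence, stable recovery by any estimator implies recovery with a constant fraction of outliers.

## Contents

1. Introduction
2. A converse to the small ball method
3. Applications
4. Discussion and conclusion
5. Appendix

## 1 Introduction

Throughout, $(\Omega,\mu)$ is a probability space and $X_1,X_2,\dots$ are i.i.d. with law $\mu$. We write $Pg=\int g\,d\mu$ and $P_Ng=\frac1N\sum_{i\le N}g(X_i)$, and $P_N(S)$ is the fraction of the sample that lies in $S$. The norm $\|\cdot\|$ is that of $L^2(\mu)$, $[m]=\{1,\dots,m\}$, and $c_1,c_2,\dots$ are positive absolute constants. To avoid questions of measurability, function classes are taken to be countable.

### 1.1 Problem setting

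Let $\mathcal G$ be a non-empty class of non-negative measurable functions with $Pg\le1$ for all $g\in\mathcal G$. We call such a class *normalized*. The quantity studied in this report is

$$\Lambda_N(\mathcal G)=\mathbb E\min\Big\{1,\ \inf_{g\in\mathcal G}P_Ng\Big\}.$$

The main example comes from regression. For a class $\mathcal F\subset L^2(\mu)$, a target $f^*$ and a radius $r>0$, take

$$\mathcal G=\Big\{\frac{(f-f^*)^2}{\|f-f^*\|^2}:\ f\in\mathcal F,\ \|f-f^*\|\ge r\Big\}.\tag{1}$$

A lower bound on $\inf_{\mathcal G}P_Ng$ is then called a lower isometry or, in linear models, a restricted eigenvalue condition. It is Assumption 1.2 in Mullink [2023], and the bounds on the estimation error given there depend on it. Estimating this infimum for a general class is Question 1.1 in Mendelson [2017]. Any class of non-negative losses, each divided by its risk, is another example.

### 1.2 The small ball method

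The small ball method (Koltchinskii and Mendelson [2015], Mendelson [2015]) replaces each $g$ by a bounded minorant. A small ball assumption guarantees that the minorant has a large mean. A bound on the Rademacher complexity guarantees that the minorants concentrate.

Mendelson [2017] weakened the first assumption to a stable lower bound. Mullink [2023] imposed it only outside a ball and called this the delocalized small ball assumption. Other sufficient conditions use boundedness (Bartlett et al. [2005], Srebro et al. [2010]) or linear structure (Oliveira [2016]). Zhao [2026] and Fu et al. [2026] showed that a small ball assumption together with small Gaussian width does not suffice.

Less is known about necessity. Vapnik and Chervonenkis [1991] characterized one-sided convergence to the mean, as $N\to\infty$, for a fixed bounded class. Their condition asks for minorants of small entropy. Example 2.2 below shows that concentrating minorants need not exist once the lower bound is only a fraction of the mean.

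For the opposite tail, Park and Pham [2024] proved that large values of $\sup_gP_Ng$ can always be ruled out by a union bound over simple events. We prove a counterpart for $\inf_gP_Ng$.

### 1.3 A result when $\Omega$ is finite

The result is easiest to state on a finite space, as in Fourier sampling or matrix completion. Call a family $\mathcal C$ of subsets of $\Omega$ *$n$-small* if

$$\sum_{C\in\mathcal C}e^{-n\mu(C)}\le\frac12 .$$

Recall that $Pg=\int_0^\infty\mu(g>t)\,dt$. The part of this integral that $\mathcal C$ accounts for is

$$P_{\mathcal C}\,g=\int_0^\infty\max\{\mu(C):C\in\mathcal C,\ C\subset\{g>t\}\}\,dt,\qquad\max\emptyset=0.$$

**Theorem 1.1.** *Let $\Omega$ be finite, let $\mathcal G$ be normalized and let $\eta\in(0,1/2]$.*

1. *If $\mathcal C$ is $n$-small, $k\ge1$ and $M\ge2kn/\eta^2$, then with probability at least $1-2^{-k}$, $P_Mg\ge(1-\eta)P_{\mathcal C}\,g$ for all $g\in\mathcal G$.*
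2. *For every $N$ there is an $n$-small family $\mathcal C$, with $n=c_1\eta^{-4}N\log^4(N|\Omega|/\eta)$, such that $P_{\mathcal C}\,g\ge\Lambda_N(\mathcal G)-14\eta$ for all $g\in\mathcal G$.*

So, however a uniform lower bound was obtained, Chernoff's inequality and a union bound prove it again on a slightly larger sample. The dependence on $|\Omega|$ cannot be dropped from this statement. The main result, Theorem 2.1, removes it by letting the sets depend on a few sample points.

### 1.4 Overview of the report

We address three questions.

(i) Which property of $(\mathcal G,\mu)$ is equivalent to a uniform lower bound?

(ii) Can a lower bound be due to a few large values of $g$ on the sample, or does it imply that many values are large?

(iii) Does a lower bound for the square loss carry over to other losses?

Several ingredients have earlier sources. The sufficiency proof is the sample compression argument of Littlestone and Warmuth [1986]. For distribution-free classification, a converse to that argument is due to Moran and Yehudayoff [2016]. Greedily chosen fingerprints come from the hypergraph container method (Balogh et al. [2015], Saxton and Thomason [2015]). The closest version is that of Campos and Samotij [2024], who also use a probabilistic quantity as a potential. The sampling step in Lemma 2.4 is the one used in Schapire et al. [1998].

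The new ingredient is a leave-one-out construction that treats all levels of an unbounded function together, at a cost proportional to the measure of each set.

Chapter 2 answers question (i). Chapter 3 answers questions (ii) and (iii) and contains the proof of Theorem 1.1.

## 2 A converse to the small ball method

### 2.1 A global result

A *scheme* assigns a random set $C_\phi\subset\Omega$ to every finite, possibly empty, sequence $\phi$ of points of $\Omega$. Its randomness is independent of the sample. We require $1\{y\in C_\phi\}$ to be jointly measurable in $y$, $\phi$ and this randomness.

**Definition 2.1.** *(certified mass) Fix a scheme, a cost $n\ge1$ and a tolerance $\gamma>0$. Let $x=(x_1,\dots,x_m)$ be any finite sequence in $\Omega$. The scheme certifies mass $p>0$ for a set $S$ on $x$ if there is $I\subset[m]$ with $|I|\le np$ such that, with probability at least $e^{-np}$, the set $C=C_{x_I}$ satisfies*

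$$\mu(C\cap S)\ge p\qquad\text{and}\qquad\#\{i\in[m]:x_i\in C\setminus S\}\le\gamma m.\tag{2}$$

*We call $x_I=(x_i)_{i\in I}$ the fingerprint. Let $p(S,x)$ be the supremum of the certified masses, or $0$ if there are none.*

Note that $p(S,x)\le\mu(S)$ and that $p(S,x)$ increases with $S$.

**Definition 2.2.** *(certificates) The class $\mathcal G$ has $(n,\gamma,B)$-certificates of value $\theta$ if there is one scheme such that, with cost $n$ and tolerance $\gamma$,*

$$\int_0^Bp(\{g>t\},x)\,dt\ge\theta$$

*for every $g\in\mathcal G$ and every finite sequence $x$.*

This condition does not involve a random sample.

Given $N$ and $\eta$, we call a level $B$ *admissible* if either $B=N/\eta$, or $1\le B\le N/\eta$ and $P(g-B)_+\le\eta$ for all $g\in\mathcal G$. The main result of the report is as follows.

**Theorem 2.1.** *Let $\mathcal G$ be a normalized class on any probability space. Let $\eta\in(0,1/2]$, $B\ge1$, $0<\gamma\le\eta/B$ and $\ell=\log(8/\gamma)$.*

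1. *(Sufficiency) Suppose that $\mathcal G$ has $(n,\gamma,B)$-certificates of value $\theta$, and let $M\ge128\,n\ell/\eta^2$. Then with probability at least $1-2\exp(-\eta^2\gamma M/8)$, every $g\in\mathcal G$ satisfies*
$$P_Mg\ \ge\ \int_0^\infty\min\{P_M(g>t),\mu(g>t)\}\,dt\ \ge\ \theta-3\eta .$$
2. *(Necessity) Suppose that $B$ is admissible for $N$. Then $\mathcal G$ has $(n,\gamma,B)$-certificates of value $\Lambda_N(\mathcal G)-13\eta$, with $n=24\,N\ell^3/\eta^4$.*

The natural tolerance is $\gamma=\eta/B$. Since $B=N/\eta$ is always admissible, $\ell$ is then at most of order $\log(N/\eta)$. If $\mathcal G$ is uniformly integrable, an admissible $B$ can be bounded independently of $N$. In that case the cost of certificates and the required sample size agree up to factors that do not depend on $N$.

### 2.2 From certificates to lower bounds

**Lemma 2.1.** *Fix a scheme and let $M\ge128\,n\ell/\eta^2$. With probability at least $1-2\exp(-\eta^2\gamma M/8)$, the sample $X=(X_1,\dots,X_M)$ satisfies*

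$$P_M(S)\ge(1-2\eta)\,p(S,X)-\gamma\qquad\text{for all measurable }S.$$

*Proof.* Let $a\le1$ be one of the numbers $\gamma,2\gamma,4\gamma,\dots$, and let $I\subset[M]$ have $|I|\le2na$. Then $|I|\le\eta M$. Call a set $C$ *bad* for $(a,I)$ if

$$\mu(C)\ge a\quad\text{and}\quad\#\{i\notin I:X_i\in C\}<(1-\eta)\mu(C)(M-|I|).$$

The set $C_{X_I}$ is independent of $(X_i)_{i\notin I}$. By Lemma 5.1, it is bad with probability at most $\exp(-\eta^2aM/4)$.

Let $\beta(a,I)$ be the conditional probability, given $X$, that $C_{X_I}$ is bad. By Markov's inequality and Lemma 5.2, the probability that $\beta(a,I)\ge e^{-2na}$ for some $I$ is at most

$$\Big(\frac{e^2M}{2n\gamma}\Big)^{2na}\exp(-\eta^2aM/4)\le\exp(-\eta^2aM/8).$$

Here we used that $2\log(e^2y/(2\gamma))\le\eta^2y/8$ for $y\ge128\ell/\eta^2$, which holds because $\gamma\le\eta$. Summing over $a$ shows that, with the stated probability, $\beta(a,I)<e^{-2na}$ for all $a$ and $I$.

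On this event, suppose that mass $p$ is certified for $S$ with fingerprint $X_I$. We may assume $p\ge\gamma$, and we choose $a$ with $a\le p<2a$. Then (2) has conditional probability larger than $\beta(a,I)$. So some set $C$ satisfies (2) and is not bad. Hence

$$P_M(S)\ge P_M(C)-\gamma\ge(1-\eta)^2p-\gamma.\qquad\square$$

Since $p(S,X)\le\mu(S)$, the same lower bound holds for $\min\{P_M(S),\mu(S)\}$. Take $S=\{g>t\}$ and integrate over $t\in[0,B]$. As $\theta\le1$, this gives $(1-2\eta)\theta-\gamma B\ge\theta-3\eta$, which proves the first part of Theorem 2.1.

### 2.3 From lower bounds to certificates

The idea is to minimize the empirical mean on an auxiliary sample, and to ask how much the minimum rises if the minimizer must also be small at a given point. We call this rise the price of the point. The certified sets will consist of the points with a high price.

First we discretize the levels. Put

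$$t_j=(1+\eta)^j-1\quad(j\ge0),\qquad w_j=t_j-t_{j-1}=\eta(1+t_{j-1})\quad(j\ge1).$$

Let $J$ be the least index with $t_J\ge B$. Then $1+t_J\le3B$, and

$$J\le2\ell/\eta,\qquad\log J\le\ell,\qquad w_j\le2\eta B\le2N\quad(j\le J).\tag{3}$$

For $h\in\mathcal G$, let $\bar h(y)$ be the smallest $t_j$ with $t_j\ge h(y)$, and let

$$S_j(h)=\{h>t_{j-1}\}=\{\bar h\ge t_j\}.$$

Then $h\le\bar h\le h+\eta(1+h)$, and $\sum_jw_j\mu(S_j(h))=P\bar h\le2$.

A price function is determined by the following data:

- a level $j\in[J]$ and an index $i\in[N]$;
- points $z_1,\dots,z_N\in\Omega$ and bounds $a_1,\dots,a_N\in\{t_{j-1},t_j,\dots\}$;
- finite sets $\Phi_j,\dots,\Phi_J\subset\Omega$.

Given these, define

$$V=\{h\in\mathcal G:\ \bar h(z_l)\le a_l\text{ for }l\ne i,\ \ \Phi_k\cap S_k(h)=\emptyset\text{ for }j\le k\le J\},$$

$$K(h)=\sum_{l<i}\min\{\bar h(z_l),t_j\}+\sum_{l>i}\min\{\bar h(z_l),t_{j-1}\},$$

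$$U=\min_{h\in V}K(h),\qquad U(y)=\min\{K(h):h\in V,\ y\notin S_j(h)\}.$$

The function $K$ takes finitely many values, and an empty minimum is $+\infty$. The *price* of $y$ is

$$\pi(y)=\min\Big\{1,\frac{U(y)-U}{w_j}\Big\}\in[0,1].\tag{4}$$

We set $\pi\equiv0$ if $V$ is empty. Observe that $\pi$ does not depend on $(z_i,a_i)$.

Now fix $g\in\mathcal G$ and finite sets $\Phi_1,\dots,\Phi_J$ with

$$\Phi_k\cap S_k(g)=\emptyset\quad\text{for all }k.\tag{5}$$

Let $Z_1,\dots,Z_N$ be i.i.d. with law $\mu$, and use the data

$$z_l=Z_l,\qquad a_l=\max\{\bar g(Z_l),t_{j-1}\}.\tag{6}$$

We denote the resulting objects by $V_{j,i}$, $K_{j,i}$, $U_{j,i}$ and $\pi_{j,i}$. Then $g\in V_{j,i}$. The average price at level $j$ is the deterministic function

$$\pi_j(y)=\frac1N\sum_{i=1}^N\mathbb E\,\pi_{j,i}(y).$$

The bounds (6) record nothing about $g$ below level $t_{j-1}$, which will make high levels cheap to describe. The first lemma shows that the prices still account for almost all of the lower bound.

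**Lemma 2.2.** *Under (5),*

$$\sum_{j=1}^Jw_j\int_{S_j(g)}\pi_j\,d\mu\ge\Lambda_N(\mathcal G)-3\eta .$$

*Proof.* Define $V_j$ like $V_{j,i}$, but with the constraint $\bar h(Z_l)\le a_l$ imposed for all $l\in[N]$. For $0\le i\le N$, put

$$W_{j,i}=\min_{h\in V_j}\Big[\sum_{l\le i}\min\{\bar h(Z_l),t_j\}+\sum_{l>i}\min\{\bar h(Z_l),t_{j-1}\}\Big].$$

(i) We claim that, for $i\in[N]$,

$$W_{j,i}-W_{j,i-1}\le w_j\,\pi_{j,i}(Z_i)\,1\{Z_i\in S_j(g)\}.\tag{7}$$

The left side lies in $[0,w_j]$. Let $h$ attain $W_{j,i-1}$. If $Z_i\notin S_j(h)$, the left side is zero.

Suppose instead that $Z_i\in S_j(h)$. The constraint at $l=i$ then forces $Z_i\in S_j(g)$. Moreover,

$$W_{j,i-1}=K_{j,i}(h)+t_{j-1}\ge U_{j,i}+t_{j-1}.$$

Any $h'\in V_{j,i}$ with $Z_i\notin S_j(h')$ satisfies $\bar h'(Z_i)\le t_{j-1}\le a_i$, and so belongs to $V_j$. Therefore $W_{j,i}\le U_{j,i}(Z_i)+t_{j-1}$. Subtracting gives (7).

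(ii) We have $V_j\subset V_{j+1}$, so $W_{j+1,0}\le W_{j,N}$. Also $W_{1,0}=0$. Thus the left sides of (7), summed over $i$ and $j$, add up to at least $W_{J,N}$. Since $\pi_{j,i}$ is independent of $Z_i$, taking expectations gives

$$\sum_jw_j\int_{S_j(g)}\pi_j\,d\mu\ge\frac1N\mathbb EW_{J,N}.$$

(iii) It remains to bound $W_{J,N}$ from below. At each $Z_l$, every $h\in V_J$ satisfies

$$(\bar h-t_J)_+\le(\bar g-t_J)_+\le(g-B)_++\eta(1+g).$$

Write $P_Z$ for the empirical mean over $Z_1,\dots,Z_N$. As $W_{J,N}\ge0$, it follows that

$$\frac{W_{J,N}}N\ge\min\Big\{1,\inf_{h\in\mathcal G}P_Zh\Big\}-\min\{1,P_Z(g-B)_+\}-\eta P_Z(1+g).$$

The second term has expectation at most $\min\{P(g-B)_+,N\mu(g>B)\}$. This is at most $\eta$ because $B$ is admissible. The third term has expectation at most $2\eta$. $\square$

Next we choose the sets $\Phi_j$ so that the points of $x$ outside $S_j(g)$ have a low price.

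**Lemma 2.3.** *For every $g\in\mathcal G$ and every finite sequence $x$ there are sets $\Phi_1,\dots,\Phi_J$ of points of $x$ that satisfy (5) and, for every $j$,*

$$|\Phi_j|\le\frac{2N}{\eta w_j},\qquad\pi_j(x_l)\le\eta\ \text{ whenever }x_l\notin S_j(g).$$

*Proof.* Treat the levels in the order $j=J,J-1,\dots,1$. At level $j$, start from $\Phi_j=\emptyset$ and consider the potential

$$\Psi_j=\frac1N\sum_{i=1}^N\mathbb EU_{j,i}.$$

As long as (5) holds we have $g\in V_{j,i}$, so $0\le\Psi_j\le NP\bar g\le2N$.

If a point $y$ of $x$ has $y\notin S_j(g)$ and $\pi_j(y)>\eta$, add it to $\Phi_j$ and recompute the prices. This preserves (5). It replaces $U_{j,i}$ by $U_{j,i}(y)\ge U_{j,i}+w_j\pi_{j,i}(y)$, so $\Psi_j$ grows by more than $\eta w_j$. The process therefore stops after at most $2N/(\eta w_j)$ steps.

The function $\pi_j$ does not depend on $\Phi_k$ for $k<j$, so later choices leave it unchanged. $\square$

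The average prices depend on $g$. We now define a scheme that approximates them without knowing $g$. Let $q_j$ be the distribution on $\{t_{j-1},t_j,\dots\}$ given by

$$q_j(t_k)=\frac{\eta}{2(1+t_k)}\quad(k\ge j),\qquad q_j(t_{j-1})=1-\frac{\eta}{2w_j}.$$

Put $R=\lceil\ell/(2\eta^2)\rceil\le\ell/\eta^2$. On input $\phi$, the scheme does the following.

1. It draws $j$ uniformly from $[J]$. It gives each point of $\phi$ an independent uniform label in $[J]$, and lets $\Phi_k$ be the set of points with label $k$.
2. Independently, $R$ times, it draws $i$ uniformly from $[N]$, points $z_1,\dots,z_N$ from $\mu$, and bounds $a_1,\dots,a_N$ from $q_j$.
3. It returns the set on which the average of the $R$ resulting price functions (4) exceeds $2\eta$.

**Lemma 2.4.** *Fix $g$ and $x$, take the sets from Lemma 2.3, and put*

$$D_j=S_j(g)\cap\{\pi_j\ge3\eta\},\qquad p_j=(1-\eta)\mu(D_j).$$

*If $w_jp_j\ge\eta/J$, then the scheme certifies mass $p_j$ for $S_j(g)$ on $x$, with cost $n=24N\ell^3/\eta^4$ and tolerance $\gamma$.*

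*Proof.* Let $I$ contain one index for each point of $\Phi_j\cup\dots\cup\Phi_J$. Summing a geometric series gives

$$|I|\le\frac{3N}{\eta^2w_j}.$$

The correct label of such a point is the least $k\ge j$ for which it lies in $\Phi_k$. Its constraints at higher levels are redundant, since $S_k(h)$ decreases in $k$. Step 1 produces the level $j$ and all correct labels with probability $J^{-1-|I|}$. We condition on this.

Consider the indices and points drawn in step 2. Let $C^*$ be the set that step 3 would return if all bounds were the correct ones, given by (6). With these bounds, the $R$ price functions are i.i.d. with mean $\pi_j$. By Lemma 5.1, a point with $\pi_j\le\eta$ lies in $C^*$ with probability at most $e^{-2R\eta^2}\le\gamma/8$. The same bound holds for the probability that a point with $\pi_j\ge3\eta$ lies outside $C^*$.

By Lemma 2.3 and Markov's inequality, each of the events

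$$\#\{l:x_l\in C^*\setminus S_j(g)\}>\gamma m,\qquad\mu(D_j\setminus C^*)>\eta\mu(D_j)$$

has probability at most $1/8$. So $C^*$ satisfies (2), with $S=S_j(g)$ and $p=p_j$, with probability at least $3/4$.

Next we bound the chance of drawing the correct bounds. The function $u\mapsto\log(2u/\eta)/u$ decreases on $[1,\infty)$, and $P(1+\bar g)\le3$. For $Z$ with law $\mu$, this gives

$$\mathbb E\Big[-\log q_j\big(\max\{\bar g(Z),t_{j-1}\}\big)\Big]\le\frac{\eta}{w_j}+\frac{3\log(2(1+t_j)/\eta)}{1+t_j}\le\frac{4\eta\ell}{w_j}.$$

With probability at least $3/4$, the sum of these negative logarithms over all $RN$ points is at most $16RN\eta\ell/w_j$. Given such points, all bounds are drawn correctly with probability at least $\exp(-16N\ell^2/(\eta w_j))$. When they are, the scheme returns $C^*$.

The two events of probability $3/4$ concern only the indices and points, and they occur together with probability at least $1/2$. So (2) holds with probability at least $e^{-T}$, where by (3)

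$$T=\log2+(1+|I|)\log J+\frac{16N\ell^2}{\eta w_j}\le\frac{12N\ell^2}{\eta^2w_j}.$$

Finally, $w_jp_j\ge\eta/J\ge\eta^2/(2\ell)$ gives $np_j\ge12N\ell^2/(\eta^2w_j)$. Hence both $T$ and $|I|$ are at most $np_j$. $\square$

*Proof of the second part of Theorem 2.1.* We have $\mu(D_j)\ge\int_{S_j(g)}\pi_j\,d\mu-3\eta\mu(S_j(g))$. Lemma 2.2 therefore gives

$$\sum_jw_j\mu(D_j)\ge\Lambda_N-9\eta,\qquad\text{and so}\qquad\sum_jw_jp_j\ge\Lambda_N-10\eta.$$

Discard the levels with $w_jp_j<\eta/J$, and also the level $j=1$. This loses at most $2\eta$.

Let $j$ be a remaining level. For $t\in[t_{j-2},t_{j-1})$ we have $\{g>t\}\supset S_j(g)$, so $p(\{g>t\},x)\ge p_j$ by Lemma 2.4. These intervals are disjoint, lie in $[0,B]$, and have length $w_j/(1+\eta)$. Thus

$$\int_0^Bp(\{g>t\},x)\,dt\ge\frac{\Lambda_N-12\eta}{1+\eta}\ge\Lambda_N-13\eta.\qquad\square$$

### 2.4 Further examples

The first example illustrates the definition for a class of the kind that motivated the delocalized small ball assumption.

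**Example 2.1.** *(Lipschitz functions)* Suppose that every open ball of radius $s\le1$ has measure at least $s^d$. The Voronoi cells of a maximal $2s$-separated set have diameter at most $4s$ and measure at least $a=s^d$.

Let the scheme ignore its input and include each cell independently with probability $a/2$. A given union $C$ of $k\ge1$ cells is returned with probability at least $(a/4)^k\ge e^{-n\mu(C)}$, where $n=a^{-1}\log(4/a)$.

Let $g=f^2/\|f\|^2$, where $f$ is $L$-Lipschitz and $\|f\|\ge r\ge4Ls$. Let $b$ be the infimum of $g$ on each cell. Then $b\le1/a$, and each $\{b>t\}$ is a union of cells inside $\{g>t\}$. With $B=1/a$ we obtain certificates of value $(1-4Ls/r)^2$, since $Pb$ is at least this large. Theorem 2.1 then gives the familiar radius $r\sim LM^{-1/d}$, up to logarithms.

The second example shows why the sets must be allowed to depend on the sample.

**Example 2.2.** *(no minorants concentrate)* Let $\mu$ be uniform on $\Omega=\{1,2\}\times[m^5]^m$, and call the first coordinate the type. For an $m\times m$ matrix $A$ with entries in $[m^5]$, let $g_A$ vanish at the points $(1,\text{row of }A)$ and $(2,\text{column of }A)$, and equal $1$ elsewhere.

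Every row shares an entry with every column. For $N\le m$, with probability at least $1-1/m$ no two sample points share an entry. In that case each $g_A$ equals $1$ on all sample points of one type. Hence

$$\Lambda_N\ge\frac12-\frac1{2\sqrt N}-\frac1m .$$

Now take any minorants $0\le b_A\le g_A$ with $Pb_A\ge\theta$, and let $A$ be uniformly random. One of the types, say type 1, carries at least $\theta/2$ of $\mathbb EPb_A$. For $M\le m$, generate an i.i.d. sample by using distinct rows of $A$ for the points of type 1, and fresh points for those of type 2. Since $b_A$ vanishes on the former,

$$\mathbb E\sup_A\,(P-P_M)b_A\ge\theta/2\qquad\text{for all }M\le m.$$

So the lower bound holds at a constant sample size, while no class of minorants concentrates up to the arbitrarily large sample size $m$. Truncating the functions and bounding a Rademacher complexity therefore cannot characterize lower bounds in general. The example also shows that the second part of Theorem 1.1 needs a factor of order at least $\log|\Omega|/\log\log|\Omega|$.

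## 3 Applications

Using both parts of Theorem 2.1 in succession gives statements in which certificates no longer appear. We state them first and prove them in Section 3.3.

### 3.1 Setting i: General loss classes

**Theorem 3.1.** *Let $\mathcal G$ be normalized, let $\eta\in(0,1/2]$, and let $B$ be admissible for $N$. If*

$$M\ge c_2\,\eta^{-6}N\log^4(8B/\eta),\tag{8}$$

*then with probability at least $1-2\exp(-\eta^3M/(8B))$, every $g\in\mathcal G$ satisfies*

$$\int_0^\infty\min\{P_M(g>t),\mu(g>t)\}\,dt\ge\Lambda_N(\mathcal G)-16\eta .$$

The hypothesis concerns only empirical means, and a single very large value can keep an empirical mean high. The conclusion gives no credit for values that occur more often than they should. This answers question (ii).

For question (iii), define the one-sided deviation

$$\Delta_N(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}(Pg-P_Ng)_+ .$$

**Theorem 3.2.** *(one-sided contraction principle) Let $\mathcal G$ be normalized, let $\eta\in(0,1/2]$, and let $M$ satisfy (8) with $B=N/\eta$. With probability at least $1-2\exp(-\eta^4M/(8N))$,*

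$$P\varphi(g)-P_M\varphi(g)\le\Delta_N(\mathcal G)+16\eta$$

*for all $g\in\mathcal G$ and all non-decreasing $1$-Lipschitz functions $\varphi$.*

The classical contraction principle (Ledoux and Talagrand [1991]) passes through Rademacher averages, which also measure upper deviations. Those may be arbitrarily large here.

For the class (1), Theorem 3.2 turns an almost isometric lower bound for the square loss into one for all Huber and truncated square losses at once. The error is of order $(\Delta_N+\eta)\|f-f^*\|^2$.

Mendelson [2017, Question 1.4] asks for almost isometric lower bounds that hold on most blocks of the sample, and regards this as significantly harder than the question for the whole sample. Up to the logarithmic factor in the sample size, it reduces to that question and a condition on single functions.

**Corollary 3.1.** *Let $\mathcal G$ be normalized, let $\eta,\xi\in(0,1/2]$, and let $M$ be as in Theorem 3.2. Split a sample of size $Mm$ into $M$ consecutive blocks of size $m$. With the probability given in Theorem 3.2, for every $g\in\mathcal G$ the fraction of blocks on which the mean of $g$ exceeds $1-2\xi$ is at least*

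$$\mathbb P(P_mg\ge1-\xi)-\frac{\Delta_{Nm}(\mathcal G)+16\eta}{\xi}.$$

### 3.2 Setting ii: Regression over $L^2(\mu)$

The small ball method shows that many coordinates are large and deduces a lower isometry (Theorem 2.2 and Lemma 2.2 in Mullink [2023]). Under the usual norm equivalence this implication can be reversed, with no logarithmic loss in $N$.

**Corollary 3.2.** *Let $\mathcal H$ be any class of non-zero functions in $L^2(\mu)$ with $\|h\|_{L^4(\mu)}\le A\|h\|$. Suppose that $\Lambda_N(\{h^2/\|h\|^2:h\in\mathcal H\})\ge\theta>0$, and let $M\ge c_3\theta^{-6}\log^4(2A/\theta)\,N$. Then with probability at least $1-2\exp(-c_4\theta^4M/A^4)$, every $h\in\mathcal H$ satisfies*

$$\#\Big\{i\in[M]:|h(X_i)|>\frac{\sqrt\theta}{2}\|h\|\Big\}\ge\frac{\theta^2M}{4A^4}.$$

We apply this to the adversarial noise model. One observes $Y_i=f^*(X_i)+e_i$, where $f^*\in\mathcal F$ and the vector $e$ is arbitrary. The class $\mathcal F\subset L^2(\mu)$ need not be convex.

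**Theorem 3.3.** *Let $r>0$ and $\Gamma\ge1$. Assume that $\|h\|_{L^4(\mu)}\le A\|h\|$ for all $h\in\mathcal F-\mathcal F$ with $\|h\|\ge4r$. Assume that some estimator $\hat f$ based on $N$ observations satisfies, with probability at least $1/2$,*

$$\|\hat f-f^*\|\le r+\Gamma\Big(\frac1N\sum_{i\le N}e_i^2\Big)^{1/2}\qquad\text{for all }f^*\in\mathcal F,\ e\in\mathbb R^N.$$

*Put $\theta=1/(8\Gamma^2)$, take $M$ as in Corollary 3.2, and let $k=\lceil\theta^2M/(8A^4)\rceil$. Let $\tilde f$ be any minimizer over $\mathcal F$ of the $k$-th largest of $|Y_i-f(X_i)|$, $i\in[M]$. Then, with the probability given in Corollary 3.2,*

$$\|\tilde f-f^*\|\le\max\{4r,\ 12\,\Gamma e_{(k)}\}\qquad\text{for all }f^*\in\mathcal F,\ e\in\mathbb R^M,$$

*where $e_{(k)}$ is the $k$-th largest of the $|e_i|$.*

The estimator $\tilde f$ is the quantile version of least median of squares (Rousseeuw [1984]). Its error does not depend on the $k-1$ largest noise terms. So if stable recovery is possible at all, a constant multiple of the observations gives recovery with a constant fraction of them corrupted arbitrarily.

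### 3.3 Proof of previous results

*Proof of Theorem 1.1.* For the first part, Lemma 5.1 shows that the probability that $P_M(C)<(1-\eta)\mu(C)$ for some $C\in\mathcal C$ is at most $\sum_Ce^{-kn\mu(C)}\le2^{-k}$. Integrating over the levels gives the claim.

For the second part, let $D=|\Omega|$. Apply the second part of Theorem 2.1 with $B=N/\eta$ and $\gamma=\eta^2/(ND)$, and call the resulting cost $n_0$. Let $x$ list each point of $\Omega$ once. Since $\gamma D<1$, condition (2) says that $C\subset S$ and $\mu(C)\ge p$. There are finitely many $I$ and $C$, so a positive $p(S,x)$ is itself certified.

Choose $I\subset[D]$ at random, first its size uniformly and then $I$ uniformly given its size. Each $I$ has probability at least $(2D)^{-1}D^{-|I|}$. Let $Q$ be the law of $C_{x_I}$, and put $n_1=n_0\log(2eD^2)$. Whenever $p=p(S,x)\ge1/n_0$,

$$Q\{C:C\subset S,\ \mu(C)\ge p\}\ge e^{-n_1p}.\tag{9}$$

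Form $\mathcal C$ by including each $C$ with $\mu(C)\ge1/n_0$ independently, with probability $\min\{1,DQ(C)e^{n_1\mu(C)}\}$. For a given $S$, the probability that no set in (9) is included is at most $e^{-D}$. The probability that this happens for some $S$ is at most $(2/e)^D<3/4$. Moreover,

$$\mathbb E\sum_{C\in\mathcal C}e^{-3n_1\mu(C)}\le De^{-2n_1/n_0}<\frac1{20}.$$

So some outcome $\mathcal C$ is $3n_1$-small and contains a set as in (9) for every $S$ with $p(S,x)\ge1/n_0$. The levels $t$ with $p(\{g>t\},x)<1/n_0$ contribute at most $B/n_0\le\eta$ to the value of the certificates. Hence $P_{\mathcal C}\,g\ge\Lambda_N-14\eta$. $\square$

*Proof of Theorem 3.1.* Apply the second and then the first part of Theorem 2.1 with $\gamma=\eta/B$. One may take $c_2=24\cdot128$. $\square$

*Proof of Theorem 3.2.* The functions $\tilde g=g+1-Pg$ are non-negative with mean one. They form a class with $\Lambda_N=1-\Delta_N(\mathcal G)$. On the event of Theorem 3.1 for this class,

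$$\int_0^\infty\big(\mu(\tilde g>t)-P_M(\tilde g>t)\big)_+dt\le\Delta_N(\mathcal G)+16\eta .$$

The left side is unchanged when $\tilde g$ is replaced by $g$. It remains to note that $0\le\varphi'\le1$ almost everywhere and

$$P\varphi(g)-P_M\varphi(g)=\int_0^\infty\varphi'(t)\big(\mu(g>t)-P_M(g>t)\big)\,dt.\qquad\square$$

*Proof of Corollary 3.1.* The functions $(y_1,\dots,y_m)\mapsto\frac1m\sum_lg(y_l)$ form a normalized class on $(\Omega^m,\mu^{\otimes m})$. Its one-sided deviation at sample size $N$ is $\Delta_{Nm}(\mathcal G)$. Apply Theorem 3.2 to this class with $\varphi(t)=\min\{(t-1+2\xi)_+,\xi\}$, and use

$$\xi\,1\{t\ge1-\xi\}\le\varphi(t)\le\xi\,1\{t>1-2\xi\}.\qquad\square$$

*Proof of Corollary 3.2.* Let $g=h^2/\|h\|^2$. For every $s>0$ we have $P(g-s)_+\le Pg^2/(4s)\le A^4/(4s)$. So with $\eta=\theta/64$, the level $B=\min\{A^4,N\}/\eta$ is admissible.

Put $\epsilon=P_M(g>\theta/4)$. On the event of Theorem 3.1, for every $s>0$,

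$$\frac{3\theta}4\le\frac\theta4+\int_0^\infty\min\{\epsilon,\mu(g>t)\}\,dt\le\frac\theta4+\epsilon s+\frac{A^4}{4s}.$$

Optimizing over $s$ gives $\theta/2\le A^2\sqrt\epsilon$. $\square$

*Proof of Theorem 3.3.* Let $h=f-f'$ with $f,f'\in\mathcal F$. The observations $Y_i=f'(X_i)$ arise from $f'$ with no noise, and also from $f$ with noise $-h(X_i)$. On the event in the hypothesis, the triangle inequality gives

$$\|h\|\le2r+\Gamma(P_Nh^2)^{1/2}.$$

If $\|h\|\ge4r$, then $P_Nh^2\ge\|h\|^2/(4\Gamma^2)$. So Corollary 3.2 applies to $\mathcal H=\{h\in\mathcal F-\mathcal F:\|h\|\ge4r\}$ with $\theta=1/(8\Gamma^2)$.

Both $f^*$ and $\tilde f$ have at most $k-1$ absolute residuals larger than $e_{(k)}$. Thus $h=\tilde f-f^*$ satisfies $|h(X_i)|\le2e_{(k)}$ for all but at most $2(k-1)<\theta^2M/(4A^4)$ indices. If $\|h\|\ge4r$, Corollary 3.2 forces $\sqrt\theta\,\|h\|/2\le2e_{(k)}$. Hence $\|h\|\le12\,\Gamma e_{(k)}$. $\square$

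## 4 Discussion and conclusion

This report characterized uniform lower bounds for non-negative empirical processes, for arbitrary classes and distributions. Such a bound holds when the level sets have certificates, and only then, up to the stated losses in the constant and the sample size. Counting large coordinates, as the small ball method does, therefore loses almost nothing if it is done at every level. What can fail is the use of a Rademacher complexity to make the count uniform (Example 2.2).

The results have four limitations.

- The error $\eta$ is additive. The theorems concern lower bounds that are a fair share of the mean, and give nothing sharp about mere injectivity of the sampling map.
- The powers of $\log N$ and $\eta$ have not been optimized. We do not know whether Theorems 3.1 and 3.2 need a logarithm at all.
- The certificates are built by optimizing over the whole class, so the proof gives no efficient way to find them.
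- Non-negativity is used throughout. The multiplier process and signed excess losses are not covered.

A similar converse for signed excess losses would lead to a characterization of the estimation error of empirical risk minimization itself.

## 5 Appendix

The following standard facts are used above.

### 5.1 Concentration inequalities

**Lemma 5.1.** *Let $\zeta_1,\dots,\zeta_m$ be i.i.d. with values in $[0,1]$, mean $p$ and average $\bar\zeta$, and let $\eta\in(0,1)$.*

1. *(Chernoff) $\mathbb P(\bar\zeta\le(1-\eta)p)\le\exp(-\eta^2pm/2)$.*
2. *(Hoeffding) $\mathbb P(\bar\zeta\ge p+\eta)$ and $\mathbb P(\bar\zeta\le p-\eta)$ are each at most $\exp(-2m\eta^2)$.*

*Proof.* See Chapter 2 of Boucheron et al. [2013]. $\square$

### 5.2 Counting subsets

**Lemma 5.2.** *For real $0<k\le M$, the set $[M]$ has at most $(eM/k)^k$ subsets of size at most $k$.*

*Proof.* We have $(k/M)^k\sum_{i\le k}\binom Mi\le(1+k/M)^M\le e^k$. $\square$
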